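\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\fa}{\mathfrak a}
\newcommand{\bL}{\mathbf L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Better Signals Can Hurt the Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the equilibrium profit in the trading game of Neuman and Vo\ss{}
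can be improved by improving the common price predicting signal. The traders have
identical cost parameters and use open-loop strategies, and a better signal is a
larger filtration for the same price. For a Brownian price and small slippage
$\lambda$, we construct arbitrarily long chains of ever better signals along which
the profit of $N\geq2$ traders alternates between almost zero and almost a fixed
positive level. For the propagator $\kappa\gamma e^{-\rho t}$ and the inventory
penalty $\phi$, we prove that the largest factor by which a better signal can
reduce the profit is asymptotic to
\[
\frac{(1-1/N)\,\kappa\gamma}{8\sqrt{\lambda(\phi+\kappa\gamma\rho/N)}},
\qquad 2\leq N\leq\infty,
\]
as $\lambda\to0$ with the other parameters fixed. This law extends to nonzero,
nonnegative definite $C^2$ propagators, whereas the factor is bounded for power-law
propagators and finite $N$. For permanent impact, $N\geq 2$ and prices with
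orthogonal increments, we also find the sharp upper bound on the profit from any
signal. An Ornstein--Uhlenbeck signal attains it in the limit, and perfect
foresight earns at most half of it. Under exponential decay both upper bounds
persist up to a factor $1+O(\rho)$ as $\rho\to0$.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 49N80, 91A15, 91A27, 91G15
\item[JEL Classification:] C73, D83, G11, G14
\item[Keywords:] crowding, price impact, predictive signals, value of information,
mean field games
\end{description}

\section{Introduction}

A trade is \emph{crowded} when many investors act on the same forecast and pay for
each other's price impact. Crowding has been measured for standard equity signals
\cite{Volpati}, and it has been linked to the losses of quantitative funds in August
2007 \cite{KL}. A natural response to a crowded signal is to look for a better one.
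Data and forecasting methods spread, however, and the better signal may become common
as well. We ask what happens to the traders' profit when it does.

For a single trader, optimal execution with a signal was studied by Lehalle and Neuman
\cite{LN}, and the value of seeing future prices by Bank, Dolinsky and R\'asonyi
\cite{BDR}. In that setting information cannot hurt, since it can be ignored. Games
without a signal were solved by Cardaliaguet and Lehalle \cite{CL} for permanent impact
and by Strehle \cite{Strehle} for transient impact. Neuman and Vo\ss{} \cite{NV}
combined transient impact with a general common signal. They derived the unique
equilibrium of the $N$-player game and of its mean field limit, and they showed how the
traders adapt to the signal. For a price with constant mean, this adaptation never
lowers their payoff relative to the game without a signal (see Remark
\ref{rem:inventory}).

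In this work we determine how far this improvement can be taken. The signal in \cite{NV}
is the predictable part of the price in the traders' filtration. We therefore keep the
price fixed and enlarge the filtration. Our starting point is an integrated
Ornstein--Uhlenbeck signal, which is the type of signal illustrated in
\cite[Section 5]{NV}. In Theorem \ref{thm:example} we refine it so that the variance of
the predicted drift doubles. When slippage is small, the refinement removes almost the
entire profit, even if there are only two traders. A further refinement restores the
profit, the next one removes it again, and so on.

Theorem \ref{thm:loss} gives the worst possible loss over all prices and all
refinements. It grows like $\lambda^{-1/2}$ in the slippage coefficient $\lambda$, and we
find the exact constant. Theorem \ref{thm:cap} bounds the best possible gain. For
permanent impact it shows that no information about a Brownian price is worth more than
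the limiting value of the Ornstein--Uhlenbeck signal.

For crowds of at least two traders, the financial conclusions are the following.
\begin{itemize}
\item[\textbf{(i)}] \emph{When slippage is small, a crowd earns little from a short-lived
mispricing which it sees building up gradually. Its profit comes from unexpected
changes in the mispricing, and a better signal can eliminate them.}
\item[\textbf{(ii)}] \emph{Forecasting accuracy does not rank common signals by profit.
For small slippage, every finite sequence of nonnegative profits arises approximately
along some chain of increasingly accurate signals.}
\item[\textbf{(iii)}] \emph{If returns are uncorrelated and the propagator is smooth, the
value of any signal is bounded independently of the slippage cost.}
\end{itemize}

It is classical that information can be harmful in games; see Hirshleifer \cite{Hirsh},
Ba\c{s}ar and Ho \cite{BH}, Morris and Shin \cite{MS} and Bassan et al.\ \cite{BGSZ}. In
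financial markets, a seller of information may prefer to add noise because prices reveal
it \cite{AP}, and competition between insiders dissipates their profit \cite{HS}. In
these two models the price responds to what the market learns from the informed traders.
Here price impact is exogenous and all traders have the same information. The effect is
also purely dynamic. In the one-period version of the game the profit is proportional to
the mean square of the forecast, so it increases with information.

Later work on execution games has extended \cite{NV} to general propagators \cite{ANV},
and has treated closed-loop competition with a common signal \cite{MMN} or with a public
announcement \cite{FB}. In the equilibrium results of these papers the information
structure is given. Qureshi \cite{Q} compares public signals about a committed order
through their effect on the cost of the institution which places it. The result closest
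to our mechanism is due to Campbell and Nutz \cite{CN}. They proved, for a martingale
price, that equilibrium slippage costs do not vanish as $\lambda\to0$ and turn into
block costs. The boundary layer behind their result reappears here whenever news arrives.
To our knowledge, neither an unbounded loss from a better signal nor sharp bounds over
all information structures were known for these games.

\paragraph{Structure of the paper:} Section \ref{sec:game} defines the game and the value
of a signal. The main results are stated in Section \ref{sec:results} and illustrated in
Section \ref{sec:ill}. Sections \ref{sec:pf-example}--\ref{sec:pf-rest} contain the
proofs.

\section{The Game and the Value of a Signal}\label{sec:game}

\subsection{Model Setup}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\mathcal F,\mathbb P)$.
All filtrations satisfy the usual conditions. The traders share a filtration
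$\F=(\mathcal F_t)_{0\le t\le T}$. The unaffected price $P$ is $\F$-progressively
measurable and satisfies $\sup_tE[P_t^2]<\infty$.

We write $P\in\mathcal H^2(\F)$ if $P=M+A$, where $M$ is a square integrable martingale
and $A$ is predictable with square integrable total variation. This is the setting of
\cite{NV}, where $A$ is called the signal. We say that $\G$ gives a \emph{better signal}
than $\F$ if $\F\subset\G$. In that case no forecast of the price has a larger mean square
error under $\G$ than under $\F$. \emph{Perfect foresight} is the filtration $\Fb$ with
$\overline{\mathcal F}_t=\mathcal F$ for all $t$.

Let $H=L^2(0,T)$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Given a
propagator $G$ and $v,w\in H$, define
\[
X^v_t=\int_0^tv_s\,ds,\qquad (G*v)_t=\int_0^tG(t-s)v_s\,ds,\qquad g(v,w)=\ip{G*v}{w}.
\]
The following assumption is in force everywhere except in Proposition \ref{prop:power}.

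\begin{assumption}\label{ass:G}
$G\in C^2([0,T])$, $G(0)>0$, and $g(v,v)\geq0$ for all $v\in H$.
\end{assumption}

The model of \cite{NV} has $G(t)=\kappa\gamma e^{-\rho t}$. A constant $G$ describes
permanent impact.

Let $\A(\F)\subset L^2(\Omega;H)$ be the closed subspace of $\F$-progressively measurable
processes. Trader $i\in\{1,\dots,N\}$ starts with no inventory and chooses a buying rate
$v^i\in\A(\F)$, which is the negative of the selling rate in \cite{NV}. Orders are
executed at the price $S=P+G*\bar v$, where $\bar v=\frac1N\sum_jv^j$. For given
$\lambda,\phi,\varrho>0$, trader $i$ maximizes
\begin{equation}\label{eq:J}
J^i=E\left[-\int_0^T\Big(S_tv^i_t+\lambda(v^i_t)^2+\phi(X^{v^i}_t)^2\Big)dt
+X^{v^i}_T\big(P_T-\varrho X^{v^i}_T\big)\right].
\end{equation}
An open-loop Nash equilibrium is a profile in which each $v^i$ is optimal when the other
processes $v^j$ are held fixed. We write $N=\infty$ and $1/N=0$ for the mean field game.
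There each trader takes $\bar v$ as given, and $\bar v$ must equal the traders' common
best response.

\subsection{A Variational Characterization of the Nash Equilibrium}

Define a quadratic form and a norm on $H$ by
\begin{equation}\label{eq:q}
q(v)=\lambda\|v\|^2+\phi\|X^v\|^2+\varrho(X^v_T)^2+\frac1Ng(v,v),
\qquad |v|_q=q(v)^{1/2}.
\end{equation}
Let $q(v,w)$ be the associated symmetric bilinear form, and set
\begin{equation}\label{eq:a}
\fa(v,w)=2q(v,w)+\Big(1-\frac1N\Big)g(v,w).
\end{equation}
The form $\fa$ is bounded and satisfies
\begin{equation}\label{eq:coercive}
\fa(v,v)\geq2q(v)\geq2\lambda\|v\|^2 .
\end{equation}
Hence $\fa(v,w)=\ip{\bL v}{w}$ for a bounded invertible operator $\bL$ on $H$.

\begin{lemma}\label{lem:eq}
For $1\leq N\leq\infty$ there is a unique equilibrium. In it, all traders use the unique
$v^\F\in\A(\F)$ which satisfies
\begin{equation}\label{eq:foc}
E[\fa(v^\F,w)]=E\left[\int_0^T(P_T-P_t)w_t\,dt\right]\quad\text{for all }w\in\A(\F).
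\end{equation}
The payoff of each trader is
\begin{equation}\label{eq:V}
V_N(P,\F)\triangleq E[q(v^\F)].
\end{equation}
\end{lemma}

Existence and uniqueness are known from \cite{NV,ANV}. A short proof of Lemma
\ref{lem:eq} is given in Section \ref{sec:pf-rest}. We call $V_N(P,\F)$ the \emph{value
of the signal}.

\begin{remark}\label{rem:inventory}
The model in \cite{NV} also has deterministic initial inventories and an initial price
distortion. By linearity, they add to $v^\F$ a deterministic rate which does not depend
on $\F$. Deterministic test functions in \eqref{eq:foc} show that $E[v^\F]$ does not
depend on $\F$ either. Expanding \eqref{eq:J}, we see that each trader's payoff is
$V_N(P,\F)$ plus a term which is independent of $\F$. If $E[P_t]$ is constant, this term
is her payoff in the game without a signal. Thus a fall in $V_N$ costs every trader the
same amount, whatever she has to liquidate.
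\end{remark}

\section{Losses and Gains from Better Signals}\label{sec:results}

We use the notation
\begin{equation}\label{eq:const}
c=G(0),\qquad c_N=\Big(1-\frac1N\Big)c,\qquad\phi_N=\phi-\frac{G'(0)}N .
\end{equation}
Nonnegative definiteness implies $|G|\leq G(0)$, so $\phi_N\geq\phi$. In the model of
\cite{NV} we have $c=\kappa\gamma$ and $\phi_N=\phi+\kappa\gamma\rho/N$. Throughout, $C$
denotes a constant which depends only on $T,G,\phi,\varrho$ and may change from line to
line.

\subsection{A Chain of Signals with Alternating Values}

\begin{theorem}\label{thm:example}
For every $\beta>0$ there are a standard Brownian motion $P$ and filtrations
$\F^0\subset\F^1\subset\cdots$, depending only on $\beta$, with the following properties.
\begin{itemize}
\item[\textbf{(i)}] $P\in\mathcal H^2(\F^n)$, and its signal is $\int_0^tI^n_s\,ds$, where
$I^n$ is a centered stationary Gaussian process with variance $2\beta n$. The process
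$I^1$ is an Ornstein--Uhlenbeck process with mean reversion rate $\beta$.
\item[\textbf{(ii)}] For all $2\leq N\leq\infty$, $0<\lambda\leq1$ and $n\geq0$,
\[
\left|\sqrt{V_N(P,\F^n)}-\sqrt{\frac T{c_N}}\;1_{\{n\text{ odd}\}}\right|
\leq C\sqrt{n\Big(\lambda\beta+\frac1\beta\Big)} .
\]
\end{itemize}
\end{theorem}

Here $P$ is a Brownian motion in its own filtration. For $\beta=\lambda^{-1/2}$ and
$\lambda\to0$, the value of the Ornstein--Uhlenbeck signal tends to $T/c_N$, while the
better signal from $\F^2$ is worth only $O(\lambda^{1/2})$. By combining independent
copies of the example we can prescribe the values along a chain.

\begin{corollary}\label{cor:any}
Let $p_1,\dots,p_m\geq0$ and $\varepsilon>0$. There are a multiple $P$ of a Brownian
motion, filtrations $\G^1\subset\dots\subset\G^m$ with $P\in\mathcal H^2(\G^j)$, and
$\lambda_0>0$ such that
\[
\Big|\Big(1-\frac1N\Big)V_N(P,\G^j)-p_j\Big|\leq\varepsilon
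\]
for all $1\le j\leq m$, $2\leq N\leq\infty$ and $0<\lambda\leq\lambda_0$.
\end{corollary}

The proofs of Theorem \ref{thm:example} and Corollary \ref{cor:any} are given in Section
\ref{sec:pf-example}.

\subsection{The Largest Possible Loss}

\begin{definition}
The loss factor $\Lambda_N(\lambda)$ is the smallest constant such that
\[
V_N(P,\F)\leq\Lambda_N(\lambda)\,V_N(P,\G)
\]
for all probability spaces, all filtrations $\F\subset\G$ and all
$P\in\mathcal H^2(\F)\cap\mathcal H^2(\G)$.
\end{definition}

We first reduce the loss factor to a deterministic quantity. For $s\in[0,T]$ let $H_s$ be
the subspace of functions in $H$ which vanish on $(0,s)$. For $v\in H$ let $\Pi_sv$ be the
unique element of $H_s$ with
\begin{equation}\label{eq:Pi}
\fa(v-\Pi_sv,w)=0\quad\text{for all }w\in H_s .
\end{equation}
If $v$ is the equilibrium rate for a known price path, then $\Pi_sv$ is the equilibrium
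rate for the same path when trading starts only at time $s$.

\begin{proposition}\label{prop:reduction}
For all $\lambda>0$ and $1\leq N\leq\infty$,
\begin{equation}\label{eq:reduction}
\Lambda_N(\lambda)=\sup_{0\leq s\leq T}\;\sup_{v\neq0}\frac{q(\Pi_sv)}{q(v)} .
\end{equation}
Moreover, $\Lambda_1(\lambda)=1$, and $\Lambda_N(\lambda)>1$ whenever $N\geq2$.
\end{proposition}

So, once there are two traders, harmful refinements exist for every choice of the
parameters. The proof shows that the worst case is approached by moving a single
announcement from time $s$ to time $0$. Our main result gives the size of the loss.

\begin{theorem}\label{thm:loss}
For all $2\leq N\leq\infty$ and $0<\lambda\leq1$,
\[
\left|\Lambda_N(\lambda)-\frac{c_N}{8\sqrt{\lambda\phi_N}}\right|\leq C\lambda^{-1/4}.
\]
In particular, in the model of \cite{NV},
\[
\lim_{\lambda\to0}\sqrt\lambda\,\Lambda_N(\lambda)
=\frac{(1-1/N)\,\kappa\gamma}{8\sqrt{\phi+\kappa\gamma\rho/N}} .
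\]
\end{theorem}

The proofs of Proposition \ref{prop:reduction} and Theorem \ref{thm:loss} are given in
Sections \ref{sec:pf-reduction} and \ref{sec:pf-loss}.

\begin{remark}
The pair $\F^1\subset\F^2$ in Theorem \ref{thm:example}, with $\beta=\lambda^{-1/2}$,
attains the order $\lambda^{-1/2}$. The traders cannot avoid the loss by agreeing to
ignore the extra information. By uniqueness, their old strategies are not an equilibrium
under $\F^2$.
\end{remark}

The behavior of the propagator at the origin matters. For a singular power law, a finite
crowd can only lose a bounded factor.

\begin{proposition}\label{prop:power}
Let $G$ be a positive multiple of $t^{-\alpha}$ with $0<\alpha<1$, and let $N<\infty$.
Then Lemma \ref{lem:eq} remains valid, and for all $T,\lambda,\phi,\varrho>0$,
\[
\Lambda_N(\lambda)\leq\frac{N+1}{2\sin^2(\pi\alpha/2)} .
\]
\end{proposition}

The proof of Proposition \ref{prop:power} is given in Section \ref{sec:pf-rest}.

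\subsection{The Largest Possible Gain}

\begin{theorem}\label{thm:cap}
There is a constant $\theta\geq1$, depending only on $T,G,\phi,\varrho$, such that the
following holds for all $2\leq N\leq\infty$, all $\lambda>0$ and all $(P,\F)$.
\begin{itemize}
\item[\textbf{(i)}] $V_N(P,\F)\leq2\theta^2\,V_N(P,\Fb)$.
\item[\textbf{(ii)}] If $P$ has orthogonal increments, then
\[
V_N(P,\F)\leq\theta\,\frac{E[(P_T-P_0)^2]}{c_N},\qquad
V_N(P,\Fb)\leq\theta\,\frac{E[(P_T-P_0)^2]}{2c_N}.
\]
\item[\textbf{(iii)}] For permanent impact one can take $\theta=1$, and then none of the
three bounds holds for all $\lambda$ with a smaller constant. For
$G(t)=\kappa\gamma e^{-\rho t}$ one can take $\theta=1+O(\rho)$ as $\rho\to0$, with the
other parameters fixed.
\end{itemize}
\end{theorem}

The proof of Theorem \ref{thm:cap} is given in Section \ref{sec:pf-cap}. We do not claim
that $\theta$ is optimal when $G$ is not constant.

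\begin{remark}
By part (i), a refinement which reveals the entire future of the price costs only a
bounded factor. Part (ii) applies to every price which is a martingale in its own
filtration. It shows that the level $T/c_N$ in Theorem \ref{thm:example} is within the
factor $\theta$ of the best possible. For permanent impact, the chain in that theorem
therefore alternates, in the limit, between the smallest and the largest value which any
signal can have. Perfect foresight lies halfway between them.
\end{remark}

\section{Illustrations}\label{sec:ill}

We explain the mechanism in the limiting case $G\equiv c$, $\phi=\varrho=0$ and
$N=\infty$. None of the proofs relies on this section. Equations \eqref{eq:foc} and
\eqref{eq:V} become
\[
2\lambda v_t+cX^v_t=E[P_T-P_t\,|\,\mathcal F_t],\qquad V_\infty=\lambda E\|v\|^2 .
\]
Suppose that the unaffected price falls smoothly by one unit until time $s$ and then
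recovers smoothly. We compare two crowds.
\begin{itemize}
\item[\textbf{(i)}] A crowd which knows this from the start buys during the fall and sells
during the recovery. Its own impact keeps the execution price almost flat, so it buys and
sells at almost the same price. Its profit is $O(\lambda)$.
\item[\textbf{(ii)}] A crowd which learns only at time $s$ that the fall is temporary finds
the asset underpriced by one unit. It closes the gap in a time of order $\lambda/c$. Each
trader buys about $1/c$ shares at an average discount of $1/2$ and pays about $1/(4c)$ in
slippage. The profit tends to $1/(4c)$ as $\lambda\to0$.
\end{itemize}
Thus an unexpected change of size $x$ in the mispricing is worth about $x^2/(4c)$, and a
gradual change is worth almost nothing.

In Theorem \ref{thm:example}, the filtration $\F^n$ is generated by a Brownian motion
$W^n$. After time $t$, a unit shock to $W^n$ has moved the price by
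\[
1\quad(n=0),\qquad 2e^{-\beta t}-1\quad(n=1),\qquad1-4\beta te^{-\beta t}\quad(n=2).
\]
For $n=1$ the price jumps by $1$ and settles at $-1$. Each shock creates a mispricing of
size $2$ at once, which gives the value $4T/(4c)=T/c$. For $n=2$ the price jumps to its
eventual level. It then makes a predictable excursion, but the excursion starts gradually,
as in case (i).

\section{Proofs of Theorem \ref{thm:example} and Corollary \ref{cor:any}}
\label{sec:pf-example}

We begin with estimates which are used in all the proofs. Define
\[
|v|_0^2=\|X^v\|^2+(X^v_T)^2,\qquad k=\frac{c_N}{2\lambda}.
\]
Integration by parts gives $G*v=cX^v+G'*X^v$. A second integration by parts gives
\begin{equation}\label{eq:R}
\begin{aligned}
g(v,w)&=c\ip{X^v}{w}+R(v,w),\\
R(v,w)&=X^w_T\,(G'*X^v)_T-G'(0)\ip{X^v}{X^w}-\ip{G''*X^v}{X^w}.
\end{aligned}
\end{equation}
For a constant $C_T$ which depends only on $T$, we have
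\begin{equation}\label{eq:Rbound}
|R(v,w)|\leq C_T\big(\|G'\|_\infty+\|G''\|_\infty\big)|v|_0|w|_0 .
\end{equation}
Since $\ip{X^v}w+\ip{X^w}v=X^v_TX^w_T$, it follows that
$|g(v,w)+g(w,v)|\leq C|v|_0|w|_0$. Therefore
\begin{gather}
\lambda\|v\|^2+(\phi\wedge\varrho)|v|_0^2\leq q(v)\leq\lambda\|v\|^2+C|v|_0^2,
\label{eq:qbound}\\
\big|\fa(v,w)-\ip{2\lambda v+c_NX^v}{w}\big|\leq C|v|_0|w|_0 .\label{eq:principal}
\end{gather}

The next lemma computes the value of a small mispricing $\eta$ from its volatility.

\begin{lemma}\label{lem:surprise}
Let $N\geq2$ and $P=M-\eta$, where $M$ is a square integrable $\F$-martingale. Suppose that
$d\eta_t=\mu_t\,dt+\sigma\,dW_t$, where $W$ is an $\F$-Brownian motion, $\sigma\in\R$ and
$\mu\in\A(\F)$. Put $\bar\eta=\sup_tE[\eta_t^2]^{1/2}$. Then
\[
\left|\sqrt{V_N(P,\F)}-\sqrt{\frac{\sigma^2T}{4c_N}}\right|
\leq C\Big(\bar\eta+\sqrt{\lambda E\|\mu\|^2}+\sqrt\lambda\,|\sigma|\Big).
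\]
\end{lemma}

\begin{proof}
Let $v\in\A(\F)$ solve $2\lambda v+c_NX^v=\eta$. Then
$c_NX^v_t=k\int_0^te^{-k(t-s)}\eta_s\,ds$, and so $E|v|_0^2\leq C\bar\eta^2$. For
$w\in\A(\F)$, the right-hand side of \eqref{eq:foc} equals $E[\ip\eta w-\eta_TX^w_T]$.
From \eqref{eq:qbound} and \eqref{eq:principal} we get
\[
\big|E[\fa(v^\F-v,w)]\big|\leq C\bar\eta\,E[q(w)]^{1/2}.
\]
Taking $w=v^\F-v$ and using \eqref{eq:coercive} gives $E[q(v^\F-v)]\leq C\bar\eta^2$.
By \eqref{eq:qbound} it follows that
\begin{equation}\label{eq:approx}
\Big|\sqrt{V_N(P,\F)}-\sqrt{\lambda E\|v\|^2}\Big|\leq C\bar\eta .
\end{equation}

The process $z=2\lambda v$ satisfies $dz_t=d\eta_t-kz_t\,dt$ and $z_0=\eta_0$. Hence
$z=z^1+z^2+z^3$, where
\[
z^1_t=e^{-kt}\eta_0,\qquad z^2_t=\int_0^te^{-k(t-s)}\mu_s\,ds,\qquad
z^3_t=\sigma\int_0^te^{-k(t-s)}dW_s .
\]
Young's inequality and the It\^o isometry give
\[
\frac{E\|z^1\|^2}{4\lambda}\leq\frac{\bar\eta^2}{4c_N},\qquad
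\frac{E\|z^2\|^2}{4\lambda}\leq\frac{\lambda E\|\mu\|^2}{c_N^2},\qquad
\frac{E\|z^3\|^2}{4\lambda}=\frac{\sigma^2}{4c_N}\Big(T-\frac{1-e^{-2kT}}{2k}\Big).
\]
Since $\lambda\|v\|^2=\|z\|^2/(4\lambda)$ and $c_N\geq c/2$, the claim follows from
\eqref{eq:approx} and the triangle inequality.
\end{proof}

The filtrations come from noncanonical representations of Brownian motion. The
transformation below is classical. Iterates of its scale-invariant counterpart were
studied by Jeulin and Yor \cite{JY}.

\begin{proof}[Proof of Theorem \ref{thm:example}]
Define an operator on $L^2(\R)$ by
\[
(\Theta f)(s)=f(s)-2\beta\int_s^\infty e^{-\beta(t-s)}f(t)\,dt .
\]
Its Fourier multiplier is $-(\beta+i\omega)/(\beta-i\omega)$, so $\Theta$ is unitary. Let
$P$ be a two-sided Brownian motion with $P_0=0$. For $n\geq0$, the formula
$\int f\,dW^n=\int\Theta^{-n}f\,dP$ defines a two-sided Brownian motion $W^n$ with
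$W^n_0=0$. Note that $W^0=P$. Let $\F^n$ be the augmented filtration generated by the
increments of $W^n$ on $(-\infty,t]$, and put
\[
O^n_t=\int_{-\infty}^te^{-\beta(t-s)}dW^n_s .
\]
Since $\int f\,dW^{n-1}=\int\Theta f\,dW^n$, the stochastic Fubini theorem gives the first
of the two identities
\begin{equation}\label{eq:chain}
dW^{n-1}_t=dW^n_t-2\beta O^n_t\,dt,\qquad dO^n_t=dW^n_t-\beta O^n_t\,dt .
\end{equation}
In particular $\F^{n-1}\subset\F^n$.

For $j\geq l$, Plancherel's formula and the substitution $\omega=\beta\tan(x/2)$ yield
\[
E[O^j_tO^l_t]=\frac1{2\pi}\int_\R\Big(-\frac{\beta+i\omega}{\beta-i\omega}\Big)^{j-l}
\frac{d\omega}{\beta^2+\omega^2}
=\frac1{4\pi\beta}\int_{-\pi}^{\pi}(-e^{ix})^{j-l}dx=\frac{1_{\{j=l\}}}{2\beta}.
\]
Summing the first identity in \eqref{eq:chain}, we get
\[
dP_t=dW^n_t+I^n_t\,dt,\qquad I^n=-2\beta\sum_{j=1}^nO^j,\qquad E[(I^n_t)^2]=2\beta n .
\]
This proves (i).

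For (ii), define $\eta=2\sum_{j=1}^n(-1)^jO^j$, so that $E[\eta_t^2]=2n/\beta$. By
\eqref{eq:chain} we have $2\,dO^j=dW^j+dW^{j-1}$. The alternating sum telescopes to
\[
d\eta_t=(-1)^ndW^n_t-dP_t=\big((-1)^n-1\big)dW^n_t-I^n_t\,dt .
\]
Thus $P=M-\eta$ with the $\F^n$-martingale $M=\eta_0+(-1)^nW^n$. Lemma \ref{lem:surprise}
applies with
\[
\sigma^2=4\cdot1_{\{n\text{ odd}\}},\qquad\bar\eta^2=2n/\beta,\qquad E\|\mu\|^2=2\beta nT .
\]
Since $\lambda\leq\lambda\beta+1/\beta$ for $\lambda\leq1$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
Take $m$ independent copies $(P^{(i)},(\F^{(i),n})_{n\ge0})$ of the construction above and
set $P=\sum_i\sqrt{cp_i/T}\,P^{(i)}$. Let $\G^j$ be generated by $\F^{(i),2}$ for $i<j$, by
$\F^{(j),1}$, and by $\F^{(i),0}$ for $i>j$. These filtrations increase with $j$.

Condition \eqref{eq:foc} says that $E[(\bL v)_t-P_T+P_t\,|\,\mathcal F_t]=0$ for almost all
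$t$. It is linear, and it is preserved when independent information is added. Hence the
equilibrium under $\G^j$ is the corresponding linear combination of the equilibria of the
$m$ copies. These are independent and centered, so
\[
V_N(P,\G^j)=\frac{cp_j}T\,V_N(P^{(1)},\F^{(1),1})
+\sum_{i<j}\frac{cp_i}T\,V_N(P^{(1)},\F^{(1),2}).
\]
The claim follows from Theorem \ref{thm:example}(ii), with $\beta$ large and
$\lambda_0=\beta^{-2}$.
\end{proof}

\section{Proof of Proposition \ref{prop:reduction}}\label{sec:pf-reduction}

For $v\in L^2(\Omega;H)$ let $\Pi_\F v$ be the unique element of $\A(\F)$ such that
$E[\fa(v-\Pi_\F v,w)]=0$ for all $w\in\A(\F)$. This is a Galerkin projection, as in C\'ea
\cite{Cea}. By \eqref{eq:foc},
\begin{equation}\label{eq:galerkin}
v^\F=\Pi_\F v^\G\qquad\text{whenever }\F\subset\G .
\end{equation}
Denote the right-hand side of \eqref{eq:reduction} by $\Lambda^*$. It is finite because
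$\fa$ is bounded and coercive. Part (ii) of the next lemma is used in Section
\ref{sec:pf-cap}.

\begin{lemma}\label{lem:decomp}
\begin{itemize}
\item[\textbf{(i)}] $E[q(\Pi_\F v)]\leq\Lambda^*E[q(v)]$ for all $\F$ and all
$v\in L^2(\Omega;H)$.
\item[\textbf{(ii)}] Suppose that $q(\Pi_sv)\leq Kq(v)$ for all $s\in[0,T]$ and all
$v\in H$ such that $\bL v$ is constant on $(0,s)$. Then $V_N(P,\F)\leq KV_N(P,\Fb)$ for
all $(P,\F)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $n$, and put $J=2^n$ and $t_j=jT/J$. Let $\A_n$ consist of all $w\in L^2(\Omega;H)$
whose restriction to $(t_j,t_{j+1})$ is $\mathcal F_{t_j}$-measurable for every $j<J$.
These spaces increase with $n$. Their union is dense in $\A(\F)$, as one sees by replacing
$w$ on each interval by its average over the preceding one.

With $E_j=E[\,\cdot\,|\mathcal F_{t_j}]$, define
\[
\Delta_0=E_0,\qquad\Delta_j=E_j-E_{j-1}\quad(0<j<J),\qquad\Delta_J=\mathrm{Id}-E_{J-1}.
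\]
These are mutually orthogonal projections on $L^2(\Omega;H)$, and their sum is the
identity. They commute with every deterministic bounded operator on $H$. Therefore
\[
E[\fa(v,w)]=\sum_jE[\fa(\Delta_jv,\Delta_jw)],\qquad E[q(v)]=\sum_jE[q(\Delta_jv)].
\]
Moreover, $w\in\A_n$ if and only if $\Delta_jw\in H_{t_j}$ almost surely for every $j$.
It follows that the Galerkin projection onto $\A_n$ is
$\Pi^{(n)}=\sum_j\Pi_{t_j}\Delta_j$, and that
\begin{equation}\label{eq:sum}
E[q(\Pi^{(n)}v)]=\sum_jE[q(\Pi_{t_j}\Delta_jv)]\leq\Lambda^*E[q(v)] .
\end{equation}
The projections $\Pi^{(n)}$ are uniformly bounded and fix $\A_l$ for $l\leq n$. Hence
$\Pi^{(n)}v=\Pi^{(n)}\Pi_\F v\to\Pi_\F v$, which proves (i).

For (ii), let $v=\bL^{-1}(P_T-p)$ with $p\in\A_l$. For $n\geq l$, the function
$\bL\Delta_jv=\Delta_jP_T-\Delta_jp$ is constant on $(0,t_j)$. So \eqref{eq:sum} holds
with $K$ in place of $\Lambda^*$, and we get $E[q(\Pi_\F v)]\leq KE[q(v)]$. By density this
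remains true for $p=P\in\A(\F)$. In that case $v=v^{\Fb}$ and $\Pi_\F v=v^\F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Lemma \ref{lem:decomp}(i) and \eqref{eq:galerkin} give $\Lambda_N(\lambda)\leq\Lambda^*$.

For the converse, the cases $s=0$ and $s=T$ are trivial, so fix $0<s<T$. By density it
suffices to consider $v\in H$ such that $(\bL v)_t=f(T)-f(t)$ for some $f\in C^1([0,T])$
with $f(0)=0$. Let $B$ be a Brownian motion and let $\xi$ be an independent standard normal
variable. For $\sigma>0$ put
\[
P_t=\sigma B_t+\xi f(t).
\]
Let $\G$ be generated by $B$ and $\xi$, with $\xi$ known at time $0$. Let $\F$ be the
augmented filtration of $P$ before time $s$, and let it agree with $\G$ from time $s$ on.
Then $P$ belongs to $\mathcal H^2$ in both filtrations, with drifts $\xi f'(t)$ and
$E[\xi|\mathcal F_t]f'(t)$.

By \eqref{eq:foc} we have $v^\G=\xi v$, so $V_N(P,\G)=q(v)$. The process $\xi\Pi_sv$
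belongs to $\A(\F)$, and the function $\psi=\bL(v-\Pi_sv)$ vanishes on $(s,T)$. Write
$\hat\xi=E[\xi\,|\,P_t,\,t\leq T]$. For $w\in\A(\F)$ we obtain
\[
E[\fa(v^\F-\xi\Pi_sv,w)]=E\Big[\xi\int_0^s\psi_tw_t\,dt\Big]
=E\Big[\hat\xi\int_0^s\psi_tw_t\,dt\Big].
\]
Gaussian regression gives $E[\hat\xi^2]=\|f'\|^2/(\sigma^2+\|f'\|^2)$. Take
$w=v^\F-\xi\Pi_sv$, use \eqref{eq:coercive} and let $\sigma\to\infty$. This shows that
$V_N(P,\F)\to q(\Pi_sv)$, and \eqref{eq:reduction} follows.

If $N=1$, then $\fa=2q$. The projections $\Pi_s$ are then $q$-orthogonal, and
$\Lambda^*=1$. Now let $N\geq2$ and $0<s<T$, and suppose that $\Pi_s$ has norm one with
respect to $|\cdot|_q$. A projection of norm one is orthogonal, so $e=v-\Pi_sv$ satisfies
$q(e,w)=\fa(e,w)=0$ for all $w\in H_s$. By \eqref{eq:a}, the continuous function $G*e$
vanishes on $[s,T]$. Since $e=v$ on $(0,s)$, we get $(G*v)_s=0$ for every $v\in H$. This
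fails for $v_t=G(s-t)1_{\{t<s\}}$. Hence $\Lambda^*>1$.
\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{sec:pf-loss}

\begin{remark}[Strategy of the proof]
We evaluate \eqref{eq:reduction} in two steps. Lemma \ref{lem:late} shows that a crowd
which starts at time $s$ earns about $c_N(X^v_s)^2/4$ while it catches up with the early
crowd. Lemma \ref{lem:green} shows that the largest value of $(X^v_s)^2/q(v)$ is about
$1/(2\sqrt{\lambda\phi_N})$.
\end{remark}

Throughout this section $N\geq2$ and $0<\lambda\leq1$.

\begin{lemma}\label{lem:late}
For all $v\in H$ and $s\in[0,T]$,
\[
\left|\,|\Pi_sv|_q-\frac12\sqrt{c_N\big(1-e^{-2k(T-s)}\big)}\,|X^v_s|\,\right|
\leq C|v|_q .
\]
\end{lemma}

\begin{proof}
Define $e\in H$ by $X^e_t=X^v_t$ for $t\leq s$ and $X^e_t=X^v_s\exp(-k(t-s))$ for
$t\geq s$. Then $v-e\in H_s$, and $2\lambda e+c_NX^e=0$ on $(s,T)$.

We first show that $|e|_0\leq C|v|_q$. Since $(X^v_s)^2\leq T\|v\|^2$, we have
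\[
\|X^e\|^2\leq\|X^v\|^2+\frac{T\|v\|^2}{2k}.
\]
Since $|X^v_s|\leq|X^v_T|+\sqrt{T-s}\,\|v\|$ and $\sqrt x\exp(-kx)\leq k^{-1/2}$ for
$x\geq0$, we also have
\[
|X^e_T|\leq|X^v_T|+k^{-1/2}\|v\| .
\]
As $1/k\leq4\lambda/c$, the bound on $|e|_0$ follows from \eqref{eq:qbound}.

Let $w=\Pi_sv-v+e$, which belongs to $H_s$. By \eqref{eq:coercive}, \eqref{eq:Pi} and
\eqref{eq:principal},
\[
2|w|_q^2\leq\fa(w,w)=\fa(e,w)\leq C|e|_0|w|_0\leq C|v|_q|w|_q .
\]
Hence $|\Pi_sv+e|_q=|w+v|_q\leq C|v|_q$. Finally, \eqref{eq:qbound} gives
\[
0\leq q(e)-\lambda\int_s^Te_t^2\,dt\leq\lambda\|v\|^2+C|e|_0^2\leq Cq(v),
\]
and a direct computation gives
\[
\lambda\int_s^Te_t^2\,dt=\frac{c_N}4\big(1-\exp(-2k(T-s))\big)(X^v_s)^2 .
\]
The claim follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:green}
Let $m=\sqrt{\lambda\phi_N}$ and $\Gamma_s=\sup_{v\neq0}|X^v_s|/|v|_q$. Then
\[
\Gamma_s\leq(2m)^{-1/2}+C\quad\text{for all }s\in[0,T],\qquad
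\Gamma_{T/2}\geq(2m)^{-1/2}-C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:R} we can write $q(v)=\lambda\|v\|^2+Q(X^v,X^v_T)$, where
\[
Q(x,z)=\phi_N\|x\|^2+\Big(\varrho+\frac c{2N}\Big)z^2
+\frac1N\Big(z\,(G'*x)_T-\ip{G''*x}x\Big).
\]
The pairs $(X^v,X^v_T)$ are dense in $H\times\R$, so $Q$ is nonnegative on $H\times\R$.

Let $h=\sqrt{\phi_N/\lambda}$ and $y_t=e^{-h|t-s|}$. Since $m=\lambda h=\phi_N/h$, we have
\[
\lambda\|y'\|^2+\phi_N\|y\|^2\leq2m,\qquad\|y\|_{L^1}\leq2/h\leq Cm .
\]
The functions $G'$ and $G''$ are bounded. Hence $\lambda\|y'\|^2+Q(y,0)\leq2m+Cm^2$.
For the same reason, the symmetric bilinear form of $Q$, evaluated at $(X^v,X^v_T)$ and
$(y,0)$, differs from $\phi_N\ip{X^v}y$ by at most $Cm|v|_0$.

Integration by parts on $(0,s)$ and on $(s,T)$ gives
\[
2mX^v_s=\lambda\ip v{y'}+\phi_N\ip{X^v}y+m\,y_TX^v_T .
\]
We apply the Cauchy--Schwarz inequality to the nonnegative form $\lambda\|\cdot\|^2+Q$ on
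$H\times H\times\R$, at the points $(v,X^v,X^v_T)$ and $(y',y,0)$. This yields
\[
2m|X^v_s|\leq\big(\sqrt{2m+Cm^2}+Cm\big)|v|_q ,
\]
which is the upper bound.

For the lower bound take $s=T/2$ and $v=y'$. Then $X^v=y-y_0$ satisfies $0\leq X^v\leq y$
and $X^v_T=0$. Therefore $q(v)\leq2m+Cm^2$, while $X^v_{T/2}=1-e^{-hT/2}\geq1-Cm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Proposition \ref{prop:reduction} and Lemma \ref{lem:late} give
\[
\frac12\sqrt{c_N(1-e^{-kT})}\;\Gamma_{T/2}-C\leq\sqrt{\Lambda_N(\lambda)}
\leq\frac12\sqrt{c_N}\,\sup_s\Gamma_s+C .
\]
Since $e^{-kT}\leq C\lambda$, Lemma \ref{lem:green} implies
\[
\Big|\sqrt{\Lambda_N(\lambda)}-\sqrt{\frac{c_N}{8m}}\Big|\leq C .
\]
The theorem follows by squaring, because $m^{-1/2}\leq C\lambda^{-1/4}$.
\end{proof}

\section{Proof of Theorem \ref{thm:cap}}\label{sec:pf-cap}

We first treat permanent impact. For $G\equiv c$ and $\varrho_N=\varrho+c/(2N)$ we have
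\begin{equation}\label{eq:perm}
\begin{aligned}
q(v)&=\lambda\|v\|^2+\phi\|X^v\|^2+\varrho_N(X^v_T)^2,\\
(\bL v)_t&=2\lambda v_t+c_NX^v_t+2\phi\int_t^TX^v_u\,du+2\varrho_NX^v_T .
\end{aligned}
\end{equation}
Let $v^s=\bL^{-1}1_{(0,s)}$. This is the equilibrium rate when the price is known to jump
by one unit at time $s$.

\begin{lemma}\label{lem:angle}
Let $G\equiv c$, $N\geq2$ and $0<s<T$. Then $q(v^s)\leq1/(2c_N)$, and
\[
q(v^s+w)\geq\tfrac12q(v^s)\quad\text{for all }w\in H_s .
\]
\end{lemma}

\begin{proof}
Write $X=X^{v^s}$ and $h^2=\phi/\lambda$. By \eqref{eq:perm}, $X''+kX'-h^2X=0$ on $(0,s)$
and on $(s,T)$, with
\[
X_0=0,\qquad2\lambda(X'_{s-}-X'_{s+})=1,\qquad X'_T=-(k+\varrho_N/\lambda)X_T .
\]
Moreover,
\begin{equation}\label{eq:Xs}
X_s=\ip{1_{(0,s)}}{v^s}=\fa(v^s,v^s)\geq2q(v^s)>0 .
\end{equation}

On $(0,s)$ we have $(e^{kt}XX')'=e^{kt}((X')^2+h^2X^2)\geq0$. Hence
$p\triangleq\lambda X_sX'_{s-}\geq0$. Multiplying the differential equation by $\lambda X$
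and integrating, we get
\begin{equation}\label{eq:before}
\int_0^s\big(\lambda(X'_t)^2+\phi X_t^2\big)dt=p+\frac{c_N}4X_s^2 .
\end{equation}

On $[s,T]$ let $r$ solve $r'=r^2+kr-h^2$ with $r_T=\varrho_N/\lambda$. Backwards in time,
$r$ moves monotonically towards the positive root of $x^2+kx-h^2$. So it exists on $[s,T]$
and is positive. The function $y=X'+(k+r)X$ satisfies $y'=ry$ and $y_T=0$, and therefore
$X'_{s+}=-(k+r_s)X_s$. The jump condition, multiplied by $X_s/2$, now reads
\begin{equation}\label{eq:jump}
\frac12X_s=p+\frac{c_N}2X_s^2+\lambda r_sX_s^2 .
\end{equation}
Thus $X_s\leq1/c_N$, and the first claim follows from \eqref{eq:Xs}.

Let $w\in H_s$ and $Z=X+X^w$, so that $Z=X$ on $[0,s]$. On $(s,T)$ we have
\[
(rZ^2)'+(Z')^2+h^2Z^2=(Z'+rZ)^2+krZ^2\geq0 .
\]
Integration gives
$\int_s^T(\lambda(Z')^2+\phi Z^2)\,dt+\varrho_NZ_T^2\geq\lambda r_sX_s^2$. Together with
\eqref{eq:Xs}--\eqref{eq:jump}, this yields
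\[
q(v^s+w)\geq p+\frac{c_N}4X_s^2+\lambda r_sX_s^2\geq\frac14X_s\geq\frac12q(v^s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap}]
\emph{Step 1: part (i) for permanent impact.} Let $0<s<T$, suppose that $\bL v$ is constant
on $(0,s)$, and put $w=\Pi_sv$. By \eqref{eq:perm}, $\bL w$ is also constant on $(0,s)$. By
\eqref{eq:Pi}, $\bL(v-w)=0$ on $(s,T)$. Hence $v=w+xv^s$ for some $x\in\R$.

Apply Lemma \ref{lem:angle} to all multiples of $w$ and minimize over the multiple. This
gives $q(v^s,w)^2\leq\frac12q(v^s)q(w)$. Therefore
\[
q(v)\geq q(w)-\frac{q(v^s,w)^2}{q(v^s)}\geq\frac12q(w).
\]
The same bound is trivial for $s\in\{0,T\}$. Lemma \ref{lem:decomp}(ii) with $K=2$ proves
(i) with $\theta=1$.

\emph{Step 2: part (ii) and sharpness for permanent impact.} Put $b_t=P_T-P_t$. If $P$ has
orthogonal increments, then $E[b_tb_u]=E[b_{t\vee u}^2]$, and $E[b_t^2]$ is nonincreasing in
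$t$. So there is a measure $\nu$ on $(0,T]$, of mass at most $E[b_0^2]$, such that
\[
E[b_tb_u]=\int1_{(0,s)}(t)1_{(0,s)}(u)\,\nu(ds)\quad\text{for almost all }(t,u).
\]
The expectation of a bounded quadratic form of $b$ depends only on this kernel. By Lemma
\ref{lem:angle}, whose first bound extends to $s=T$ by continuity,
\[
V_N(P,\Fb)=E[q(\bL^{-1}b)]=\int q(v^s)\,\nu(ds)\leq\frac{E[(P_T-P_0)^2]}{2c_N}.
\]
Together with Step 1 this proves (ii) with $\theta=1$.

In Theorem \ref{thm:example}, take $\beta=\lambda^{-1/2}$ and let $\lambda\to0$. Then
$V_N(P,\F^1)\to T/c_N$. We have just shown that
$V_N(P,\F^1)\leq2V_N(P,\Fb)\leq T/c_N$. Hence all three bounds are attained in the limit.

\emph{Step 3: general propagators.} Let $q^0,\fa^0,V^0_N$ correspond to the constant
propagator $c=G(0)$. Set
\[
\delta=\frac{C_T(\|G'\|_\infty+\|G''\|_\infty)}{\phi\wedge\varrho},\qquad
\theta=(1+2\delta)^2 .
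\]
Both $q$ and $q^0$ dominate $(\phi\wedge\varrho)|\cdot|_0^2$. So \eqref{eq:R} and
\eqref{eq:Rbound} give
\[
q^0\leq(1+\delta)q,\qquad|\fa(v,w)-\fa^0(v,w)|\leq2\delta\,|v|_q|w|_{q^0}.
\]
Let $v$ and $v^0$ be the two equilibria for the same price and filtration, and put
$w=v-v^0$. By \eqref{eq:foc} and \eqref{eq:coercive},
\[
2E[q^0(w)]\leq E[\fa^0(v,w)-\fa(v,w)]\leq2\delta\sqrt{V_N}\,E[q^0(w)]^{1/2}.
\]
It follows that $\sqrt{V^0_N}\leq(\sqrt{1+\delta}+\delta)\sqrt{V_N}$, and hence
$V_N^0\leq\theta V_N$. Exchanging the roles of the two propagators gives
$V_N\leq\theta V^0_N$. Parts (i) and (ii) now follow from Steps 1 and 2. For
$G(t)=\kappa\gamma e^{-\rho t}$ we have
$\|G'\|_\infty+\|G''\|_\infty=\kappa\gamma(\rho+\rho^2)$, which completes the proof of
(iii).
\end{proof}

\section{Proofs of Lemma \ref{lem:eq} and Proposition \ref{prop:power}}\label{sec:pf-rest}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
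We only use that $g$ is bounded on $H$ and that $g(v,v)\geq0$. Let $q_\infty$ be the form
\eqref{eq:q} with $1/N=0$, and put $b_t=P_T-P_t$. Then
\[
J^i=E\big[\ip b{v^i}-g(\bar v,v^i)-q_\infty(v^i)\big].
\]
This functional is strictly concave in $v^i$. So for finite $N$, a profile is an
equilibrium if and only if
\[
E\Big[2q_\infty(v^i,w)+g(\bar v,w)+\frac1Ng(w,v^i)\Big]=E[\ip bw]
\]
for all $i$ and all $w\in\A(\F)$. Subtract the equations for $i$ and $j$ and take
$w=v^i-v^j$. This gives $v^i=v^j$, and the equations reduce to \eqref{eq:foc}. For
$N=\infty$, the first order condition and the requirement $\bar v=v^i$ give \eqref{eq:foc}
directly. By \eqref{eq:coercive} and the Lax--Milgram theorem, \eqref{eq:foc} has a unique
solution $v$. Its payoff is
\[
E[\fa(v,v)-g(v,v)-q_\infty(v)]=E[q(v)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
The propagator is integrable on $(0,T)$, so $g$ is bounded on $H$. Extend $v,w\in H$ by
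zero. Damping $G$ by $e^{-\varepsilon t}$ and letting $\varepsilon\to0$ in Plancherel's
formula, we find a constant $K>0$ such that
\[
g(v,w)=K\int_\R(i\omega)^{\alpha-1}\,\hat v(\omega)\overline{\hat w(\omega)}\,d\omega .
\]
The real part of $(i\omega)^{\alpha-1}$ is $\sin(\pi\alpha/2)|\omega|^{\alpha-1}$. Hence
$g(v,v)\geq0$, so the proof of Lemma \ref{lem:eq} applies. By the Cauchy--Schwarz
inequality,
\[
\sin(\pi\alpha/2)\,|g(v,w)|\leq\sqrt{g(v,v)g(w,w)} .
\]
In view of \eqref{eq:a}, the same inequality holds for $\fa$.

For $\F\subset\G$ we have $E[\fa(v^\F,v^\F)]=E[\fa(v^\G,v^\F)]$. It follows that
\[
\sin^2(\pi\alpha/2)\,E[\fa(v^\F,v^\F)]\leq E[\fa(v^\G,v^\G)] .
\]
Finally, $g(v,v)\leq Nq(v)$ implies $2q(v)\leq\fa(v,v)\leq(N+1)q(v)$, and the claim follows
from \eqref{eq:V}.
\end{proof}

\end{document}
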